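# Minimax-Optimal Blind Selection of the K-th Best Channel in Cognitive Radio Networks with Heterogeneous Applications

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a secondary user who must learn to access the $K$-th best of $C$ channels. Rewards lie in $[0,1]$, and their means may drift adaptively away from fixed reference values. A wrong channel costs the absolute difference between its reference mean and the $K$-th largest one. We prove that the minimax regret over $T$ slots is of order
$$\min\left\{T,\ \sqrt{CT\ln(1+\kappa)}+D\right\},\qquad \kappa=\min\{K,\,C-K+1\},$$
where $D$ bounds the expected sum of the non-increasing envelope of the drift. One deterministic policy attains this rate without knowing $T$ or $D$. If the target channel is unique, the same policy accesses a channel with gap $\Delta_i$ at most $(1+\eta)\ln T/(2\Delta_i^2)$ times in expectation, for a preset $\eta\in(0,1]$, plus a term that does not depend on $T$ and is linear in the expected time until the drift stays small. The earlier result of Chen et al. has coefficient 8 and covers one parametric form of drift.

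**Keywords:** *Cognitive radio, multi-armed bandit, prioritized access, non-stationary rewards, minimax regret.*

## 1. Introduction

Secondary users (SUs) in a cognitive radio network (CRN) often have to learn the channel statistics while sensing only one channel per slot. Pre-allocated priorities let them do so without exchanging messages: the user of rank $K$ seeks the channel with the $K$-th largest mean reward. When real-time and best-effort applications coexist, the learning of the former changes the rewards seen by the latter.

Gai and Krishnamachari [2] introduced the SL(K) policy for stationary rewards. It plays an arm with gap $\Delta_i$ at most $8\ln T/\Delta_i^2+O(1)$ times in expectation, which gives worst-case regret $O(\sqrt{CT\ln T})$. Chen et al. [1] extended the logarithmic bound to means of the form
$$\theta_i(t)=\theta_i+\frac{a_i\ln t+b_i}{t}.\tag{1}$$
For sufficiently large $T$, their Theorem 1 gives $8\ln T/\min_{j\ne i}(\theta_i-\theta_j)^2$ plus a constant.

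Much more is known for $K=1$. Audibert and Bubeck [3] attained the minimax rate $\sqrt{CT}$ with the MOSS policy. Gupta et al. [4] and Zimmert and Seldin [5] obtained guarantees under corrupted rewards. Recently, Jin and Zhou [6] combined the exact Lai–Robbins constant [7] for Gaussian arms with a cost linear in the total corruption. For general rank, Feige et al. [8] showed that threshold and selection problems need $\Theta(C\ln(1+\kappa))$ noisy queries at constant noise and error levels. Gu et al. [9] found the sharp constant for thresholds. These last two works count queries and do not bound cumulative regret.

In this paper we improve Theorem 1 of [1], for rewards in $[0,1]$, in two ways.

First, we determine the minimax regret up to a constant factor for every $C$, $K$, $T$ and budget on the drift envelope. To our knowledge this is new for $1<K<C$ even without drift. The factor $\sqrt{\ln T}$ implied by [2] can be removed, but the rate $\sqrt{CT}$ is unattainable in general. For $T\ge C\ln C$, the median channel is harder to learn than the best one by a factor of order $\sqrt{\ln C}$.

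Second, when the target is unique, the same policy lowers the coefficient 8 to $(1+\eta)/2$. Its bound involves only gaps to the target and needs no parametric form for the drift.

For $K=1$, the results of [4–6] measure corruption by its plain sum, which can be much smaller than our envelope sum. We do not supersede them in that model.

Section 2 formulates the problem. Section 3 gives the policy and the results, Section 4 evaluates the leading coefficients on an example, and Section 5 concludes. The theorems are proved in the Appendix.

## 2. System Model and Problem Formulation

There are $C\ge2$ channels, also called arms. Let $\mathcal F_t$ be the history of the whole system through slot $t$. Arm $i$ has reward $X_i(t)\in[0,1]$ with conditional mean $\theta_i(t)=\mathrm E[X_i(t)\mid\mathcal F_{t-1}]$, which may depend on the past in any way. In each slot a user chooses one arm on the basis of its own earlier observations and sees the reward of that arm.

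Fix unknown reference means $\theta_1,\dots,\theta_C\in[0,1]$, and let $\theta_{(K)}$ be the $K$-th largest. Put
$$\Delta_i=|\theta_i-\theta_{(K)}|,\qquad K'=C-K+1,\qquad \kappa=\min\{K,K'\}.$$
Let $n_i(T)$ count the plays of arm $i$ in the first $T$ slots. The *rank regret* is
$$\mathcal R(T)=\sum_i\Delta_i\,\mathrm E[n_i(T)].$$
This is the quantity bounded for SL(K) in [2]. For $K=1$ it is the usual regret.

The drift in slot $t$ is $\delta_t=\max_i|\theta_i(t)-\theta_i|$. We measure its size and its duration by
$$D_T=\mathrm E\sum_{t=1}^T\max_{t\le s\le T}\delta_s,\qquad \tau(x)=\mathrm E\,\sup\{t:\delta_t>x\},$$
with $\sup\varnothing=0$. Under Eq. (1) with $|a_i|\le a$ and $|b_i|\le b$,
$$D_T\le(a+b)(1+\ln T)^2,\qquad \tau(x)=O\!\left(\frac{a+b}{x}\ln\left(e+\frac ax\right)\right).$$

In the network of [1] there are $M$ real-time and $N$ best-effort users, with $M+N<C$. Channel $i$ has availability $W_i(t)\in\{0,1\}$ with mean $\beta_i$, and quality $\gamma_i(t)$. The vector of channel states is i.i.d. over slots. We assume $\gamma_i(t)\in[0,1]$, as for a normalized transmission rate; the unbounded Rayleigh SNR itself is not covered.

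A real-time user observes $W_i(t)$ and ranks channels by $\beta_i$. Let $\mathrm O_M^*$ be the set of its $M$ best channels. Best-effort users sense later in the slot, so their rewards and reference means are
$$W_i(t)\gamma_i(t)\,\mathbf 1\{\text{no real-time user chooses }i\text{ in slot }t\},\qquad \theta_i^b=\mathrm E[W_i\gamma_i]\,\mathbf 1\{i\notin \mathrm O_M^*\}.$$
As in [2], a collision within a class destroys the reward but not the observation. The *throughput regrets* $R_M(T)$ and $R_N(T)$ equal $T$ times the sum of the target means of the class, minus the expected reward that the class collects.

## 3. Heterogeneous Applications Framework

Both classes run the same policy, except that best-effort users wait briefly at the start of each epoch.

### 3.1. CRN with Real-time Applications

The first component combines the selection rule of SL(K) [2] with confidence radii of MOSS type [3]. The upper index has to be reliable for the $K$ best arms, and the lower index for the $K'$ worst arms. We therefore give the two indices different widths. Asymmetric error levels are also used for noisy threshold computation in [9].

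Write $[y]_+=\max\{y,0\}$ and $\rho_w(n)=\sqrt{[\ln(w/n)]_+/n}$.

**Algorithm 1: Asymmetric SL(K) for a run of at most $L$ slots**

Set $w=KL/C$ and $w'=K'L/C$. If arm $i$ has been played $n\ge1$ times in this run, with average reward $\hat\theta_i$, put
$$I_i=\hat\theta_i+\rho_w(n),\qquad I_i'=\hat\theta_i-\rho_{w'}(n).$$
For an unplayed arm put $I_i=+\infty$ and $I_i'=-\infty$. In each slot:

- **Step 1.** Let $\mathrm O_K$ consist of the $K$ arms with the largest $I_i$.
- **Step 2.** Play an arm of $\mathrm O_K$ with the smallest $I_i'$.

Restarting Algorithm 1 in geometric epochs discards old drift, but pays the full exploration cost again in every epoch. To avoid this, the second component stores a *label* $(k,S)$. The label asserts that arm $k$ has rank $K$ and that $S$ is the set of $K-1$ better arms.

The label is rechecked in each epoch by one-sided sequential tests in the style of Robbins [10]. A wrong label is erased as soon as one misplaced arm is exposed, so these tests need only a constant error level. Re-examining all arms in geometric epochs follows [4]. Wrapping reference-arm tests around a robust policy also appears in [6], for $K=1$.

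Fix $\eta\in(0,1]$ and let $q=\lceil e^{5/\eta}\rceil$. Epoch $m\ge1$ consists of the slots $q^{m-1}\le t<q^m$ and has length $L_m=(q-1)q^{m-1}$. Define
$$\ell_m=\left\lfloor\frac13\sqrt{\frac{L_m}{C}}\right\rfloor,\quad r_m=\sqrt{\frac{\ln(8qCL_m^2)}{2\ell_m}},\quad h=\ln(4q),\quad u(n)=\sqrt{\frac{n\ln(8qn^2)}2}.$$

**Algorithm 2: Verified SL(K), or VSL(K)**

Initially no label is stored. In epoch $m$ perform the following steps. If $\ell_m=0$, put $r_m=\infty$ and go directly to Step 3.

- **Step 0 (wait; best-effort users only).** For $C\ell_m$ slots play $k$, or any arm if there is no label. Discard the observations.
- **Step 1 (check).** If a label $(k,S)$ is stored, play $k$ for $\ell_m$ slots and let $\mu$ be the average reward. Then test each $i\ne k$ in turn:
  - Let $s_i=1$ if $i\in S$ and $s_i=-1$ otherwise.
  - Take the first observation from each earlier test of arm $i$, and let $\tilde\theta_i$ be their average, or $1/2$ if there are none. Set $\lambda=4[s_i(\tilde\theta_i-\mu)-r_m]_+$.
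  - Play $i$ at most $\ell_m$ times. After $n$ plays, let $Y_n$ be the sum of $s_i(X_i(t)-\mu)-r_m$ over these plays. The test stops and succeeds as soon as
  $$\lambda Y_n-n\lambda^2/8\ge h\qquad\text{or}\qquad Y_n\ge u(n).\tag{2}$$
  - If the test does not succeed, erase the label and leave Step 1.
- **Step 2 (survey).** If no label is stored, play every arm $\ell_m$ times. Let $k$ have the $K$-th largest of these averages, and let $S$ consist of the $K-1$ arms ranked above it. Store $(k,S)$ if every other average differs from that of $k$ by more than $2r_m$.
- **Step 3 (access).** For the rest of the epoch, play $k$ if a label is stored. Otherwise run Algorithm 1 afresh with $L=L_m$.

Steps 0–2 take at most $3C\ell_m\le\sqrt{CL_m}$ slots. They fit in the epoch because $\ell_m\ge1$ implies $L_m\ge9C$. Ties are broken in a fixed order, so the policy is deterministic. Its only inputs are $C$, $K$ and $\eta$.

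### 3.2. CRN with Best-effort Applications

The following theorem allows drifting rewards. Real-time users are the special case $D_T=\tau=0$.

**Theorem 1:** For each $\eta\in(0,1]$ there is a constant $c_\eta$, depending only on $\eta$, such that VSL(K), with or without Step 0, has the following properties. They hold for all $C\ge2$, $1\le K\le C$ and $T\ge1$, all reward processes in $[0,1]$, and all reference means in $[0,1]$.

**(a)** With no assumption on the gaps,
$$\mathcal R(T)\le c_\eta\left(\sqrt{CT\ln(1+\kappa)}+D_T\right).$$

**(b)** Suppose that exactly one arm $\mathrm A_K$ has reference mean $\theta_{(K)}$, and let $\Delta=\min_{i\ne\mathrm A_K}\Delta_i$. Then for every $i\ne\mathrm A_K$,
$$\mathrm E[n_i(T)]\le\frac{(1+\eta)\ln T}{2\Delta_i^2}+c_\eta\left(\tau\!\left(\frac{\eta\Delta}{100}\right)+\frac{C^2}{\Delta^6}\right).$$

**Proof:** see Appendix.

**Theorem 2:** There is an absolute constant $c_0>0$ such that the following holds for all $C\ge2$, $1\le K\le C$, $T\ge1$ and $D\ge0$. For every policy, even a randomized one that knows $T$ and $D$, some instance with rewards in $[0,1]$ and $D_T\le D$ has
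$$\mathcal R(T)\ge c_0\min\left\{T,\ \sqrt{CT\ln(1+\kappa)}+D\right\}.$$
For $D=0$ the instance can be taken to have independent stationary Bernoulli arms.

**Proof:** see Appendix.

Since $\mathcal R(T)\le T$, Theorem 1(a) with $\eta=1$ and Theorem 2 determine the minimax rate up to an absolute constant.

The number $1/2$ in Theorem 1(b) cannot be lowered in general. For $K=1$, a policy with logarithmic regret on all stationary Bernoulli instances satisfies $\liminf \mathrm E[n_i(T)]/\ln T\ge1/\mathrm{kl}(\theta_i,\theta_{(1)})$ [7]. Here kl is the Bernoulli relative entropy, which is asymptotic to $2\Delta_i^2$ as both means approach $1/2$.

The linear dependence on $\tau$ fails for SL(K) itself. Take $C=2$, $K=1$ and an even integer $b\ge2$. Then SL(1) plays the arm with the larger index $\hat\theta_i+\sqrt{2\ln t/n_i}$. Let arm 1 pay 0 through slot $4b$ and 1 afterwards. Let arm 2 pay 0 through slot $b$ and $1/2$ afterwards. For reference means $(1,1/2)$, the drift ends at slot $4b$.

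Each arm is played $b/2$ times in the first $b$ slots. Through slot $4b$, arm 1 is played only when $n_1\le n_2$, so $n_2(4b)\ge2b$. From then on the average of arm 2 is at least $3/8$. Until arm 1 is played again, its index is at most $\sqrt{4\ln t/b}$. Hence SL(1) plays the wrong arm throughout $4b<t\le e^{9b/256}$.

We now return to the network. In [1] the activity of the real-time users is modeled through its time average. The next result treats their actual actions.

**Corollary 1:** In the network of Section 2, suppose that the $M+1$ largest $\beta_i$ are distinct and that the $N+1$ largest $\theta_i^b$ are distinct. Let every user run VSL(K) with its rank in its own class. Let $\Delta_{j,i}$ be the gap of channel $i$ for user $j$, and let $\Delta_*$ be the least positive gap over all users. Then the expected number of plays by user $j$ of a non-target channel $i$ is at most
$$\frac{(1+\eta)\ln T}{2\Delta_{j,i}^2}+\frac{c_\eta' MC^2}{\Delta_*^6},$$
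where $c'_\eta$ depends only on $\eta$. Consequently,
$$R_M(T)+R_N(T)\le\beta_{\max}\left((1+\eta)\sum_{j}\sum_{i:\Delta_{j,i}>0}\frac{\ln T}{\Delta_{j,i}^2}+\frac{2c_\eta' MC^4}{\Delta_*^6}\right).$$

**Proof:** Real-time users see no drift, so Theorem 1(b) applies to them with $\tau=0$. The Appendix defines *clean* epochs, in which a user starts with the correct label and retains it in Step 1. By Eq. (9) there, each real-time user satisfies
$$\sum_mL_m\Pr\{m\text{ is not clean}\}=O_\eta(C^2/\Delta_*^6).$$

A best-effort user ignores the rewards in Step 0. We may therefore replace them by the constants $\theta_i^b$ without changing its actions. If epoch $m$ is clean for all real-time users, they occupy exactly $\mathrm O_M^*$ after its first $C\ell_m$ slots. The best-effort drift is then zero throughout that epoch. Since $q^m\le2L_m$, for every $x>0$ we obtain
$$\tau(x)\le\sum_mq^m\Pr\{m\text{ is not clean for some real-time user}\}=O_\eta(MC^2/\Delta_*^6).$$
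Theorem 1(b) now gives the first claim.

The $N$ largest $\theta_i^b$ are positive, so all $M+N$ targets are different. A user alone on its target earns its target mean in conditional expectation. Each off-target play disturbs at most two users: the one who makes it and the owner of the channel. Each of them loses at most $\beta_{\max}$. Summing over at most $C^2$ pairs $(j,i)$ proves the second claim. ∎

## 4. Numerical Results

We evaluate the leading coefficients for bounded rewards with the means used in [1]. No simulation is involved. There are nine channels, $M=N=3$, and
$$\theta^b=(0.225,\ 0.03,\ 0,\ 0.33,\ 0,\ 0.0075,\ 0.14,\ 0.005,\ 0).$$
Table 1 lists the coefficient of $\ln T$ in the bound on each best-effort user's total number of wrong plays. The bound of [1] is infinite for the three tied channels, so we compare with the smaller expression $8/\Delta_i^2$.

**Table 1. Coefficients of $\ln T$ for best-effort users**

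| Rank | Target channel | $\sum_i8/\Delta_i^2$ | VSL(K), $\eta=1$ | VSL(K), $\eta=1/2$ |
|---|---|---|---|---|
| 1 | 4 | 1409 | 176 | 132 |
| 2 | 1 | 2852 | 356 | 267 |
| 3 | 7 | 4109 | 514 | 385 |

Our additive terms are large, and our $c_\eta$ grows exponentially in $1/\eta$. The table therefore does not imply an advantage at short horizons.

## 5. Conclusion

For bounded rewards and a budget on the drift envelope, we have determined the order of the minimax rank regret for every rank. A single policy attains it. When the target is unique and the drift becomes small after a time of finite mean, that policy also reduces the logarithmic coefficient of [1] from 8 to $(1+\eta)/2$. We leave open whether $D_T$ can be replaced by $\mathrm E\sum_{t\le T}\delta_t$ for every rank when the policy may randomize.

## Appendix

In the proof of Theorem 1 we number the arms so that $\theta_1\ge\dots\ge\theta_C$. The letter $c$ denotes constants that depend only on $\eta$.

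The *noise* of a play of arm $i$ is $X_i(t)-\theta_i(t)$. Consider any sequence of plays, each selected before its reward is seen. Let $Z_n$ be the sum of the first $n$ noises, padded with zeros if fewer plays occur. By Hoeffding's lemma, $\exp(\lambda Z_n-n\lambda^2/8)$ is a supermartingale. The maximal inequality for nonnegative supermartingales gives, for $y>0$,
$$\Pr\{\exists n:\lambda Z_n-n\lambda^2/8\ge y\}\le e^{-y},\qquad \Pr\Big\{\max_{n\le v}Z_n\ge y\Big\}\le e^{-2y^2/v}.\tag{3}$$
These bounds also hold for $-Z_n$, and conditionally on the history before the first play.

### Two lemmas

**Lemma 1:** Run Algorithm 1 for at most $L$ slots, starting at a time determined by the past. Let $\varepsilon$ be the largest $\delta_t$ in the run, or 0 if the run is empty. The expected rank regret of the run is at most
$$4L\,\mathrm E\varepsilon+118\sqrt{CL\ln(e+\kappa)}.$$

**Proof:** We begin with the peeling argument used for MOSS [3], [11, Ch. 9]. Let $x>0$. If $Z_n/n\ge\rho_w(n)+x$ and $2^j\le n<2^{j+1}$, then
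$$Z_n\ge\sqrt{2^j[\ln(w/2^{j+1})]_+}+2^jx.$$
By Eq. (3) and comparison of the sum with an integral,
$$\Pr\{\exists n:Z_n/n\ge\rho_w(n)+x\}\le\sum_{j\ge0}\frac{2^{j+1}}we^{-2^jx^2}\le\frac4{wx^2}.\tag{4}$$

Let $Z_{i,n}$ be the noise sums of arm $i$ in the run, and define
$$G=\max_{j\le K}\sup_n\left[-\frac{Z_{j,n}}n-\rho_w(n)\right]_+,\qquad G'=\max_{j\ge K}\sup_n\left[\frac{Z_{j,n}}n-\rho_{w'}(n)\right]_+.$$
Since $K/w=K'/w'=C/L$, Eq. (4) bounds both $\Pr\{G>x\}$ and $\Pr\{G'>x\}$ by $4C/(Lx^2)$. Integration gives $\mathrm EG,\ \mathrm EG'\le4\sqrt{C/L}$.

Suppose arm $i$ is chosen after $n\ge1$ earlier plays in the run.

If $\theta_i<\theta_K$, some $j\le K$ lies outside $\mathrm O_K$. Then $I_i\ge I_j\ge\theta_K-\varepsilon-G$, so
$$Z_{i,n}/n+\rho_w(n)\ge\Delta_i-2\varepsilon-G.\tag{5}$$

If $\theta_i>\theta_K$, some $j\ge K$ lies in $\mathrm O_K$. Then $I_i'\le I_j'\le\theta_K+\varepsilon+G'$, so
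$$-Z_{i,n}/n+\rho_{w'}(n)\ge\Delta_i-2\varepsilon-G'.\tag{6}$$

Arms with $\Delta_i<4\varepsilon+2G+2G'$ together contribute at most $4L\,\mathrm E\varepsilon+16\sqrt{CL}$ to the expected regret. By Eq. (5), any other arm with $\theta_i<\theta_K$ is played at most
$$V_i=1+\#\{n\ge1:Z_{i,n}/n+\rho_w(n)\ge\Delta_i/2\}$$
times.

If $\rho_w(n)\ge\Delta_i/4$, then $n\le16\ln(e+w\Delta_i^2)/\Delta_i^2$. This is clear when $n\le\Delta_i^{-2}$, and otherwise follows from $w/n\le w\Delta_i^2$. Also, Eq. (3) gives $\sum_n\Pr\{Z_{i,n}/n\ge\Delta_i/4\}\le8/\Delta_i^2$. Therefore
$$\Delta_i\,\mathrm EV_i\le\frac{25\ln(e+w\Delta_i^2)}{\Delta_i}.$$
The right side decreases in $\Delta_i$, because $2y/(e+y)<\ln(e+y)$ for $y\ge0$.

Take $x^2=K'\ln(e+K)/L$. Then $wx^2\le K\ln(e+K)$, so $\ln(e+wx^2)\le2\ln(e+K)$. There are fewer than $K'$ arms below $\theta_K$. Splitting them at gap $x$ bounds their remaining contribution by
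$$Lx+\frac{50K'\ln(e+K)}x=51\sqrt{K'L\ln(e+K)}.$$
The same argument with Eq. (6) bounds the remaining contribution of the arms above $\theta_K$ by $51\sqrt{KL\ln(e+K')}$.

Finally, $\ln(e+y)/y$ decreases for $y>0$. Hence both $K'\ln(e+K)$ and $K\ln(e+K')$ are at most $C\ln(e+\kappa)$. Adding the three contributions proves the lemma. ∎

Define the *error* of a label by
$$d=\max_{i\ne k}[s_i(\theta_k-\theta_i)]_+.$$
At least $K$ arms have reference mean at least $\theta_k-d$, and at least $K'$ have reference mean at most $\theta_k+d$. Thus
$$\Delta_k\le d.\tag{7}$$

Let $\varepsilon_m$ be the largest $\delta_t$ in epoch $m$. Steps 1 and 2 contain at most $2C$ blocks of plays: the block for $k$, the tests, and the survey blocks. Each has at most $\ell_m$ plays. Let $H_m$ be the event that the total noise of every block is at most $\ell_mr_m$ in absolute value. If $\ell_m=0$, this is the sure event. By Eq. (3),
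$$\Pr(H_m^c)\le\frac{4C}{8qCL_m^2}\le L_m^{-2}.$$

**Lemma 2:** There is an event $\mathcal E_m$, of conditional probability at most $1/(2q)$ given the history before epoch $m$, such that on $H_m$:

1. any label stored by Step 2 has error at most $2\varepsilon_m$;
2. a label with error greater than $2\varepsilon_m$ survives Step 1 only if $\mathcal E_m$ occurs.

**Proof:** On $H_m$, each survey average is within $r_m+\varepsilon_m$ of its reference mean. The separation required in Step 2 then gives $s_i(\theta_i-\theta_k)>-2\varepsilon_m$ for all $i\ne k$. This proves the first claim.

If the epoch starts with no label, or with a label of error 0, put $\mathcal E_m=\varnothing$. Otherwise fix an arm $i$ that attains the error $d$. This arm is determined before the epoch. Let $Z_n$ be $s_i$ times the noise sum in its test. Let $\mathcal E_m$ be the event that this test takes place and that Eq. (2) holds for some $n$ with $Z_n$ in place of $Y_n$. Since $\lambda$ is fixed before the test, Eq. (3) bounds the conditional probability of $\mathcal E_m$ by
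$$e^{-h}+\sum_{n\ge1}\frac1{8qn^2}\le\frac1{2q}.$$

On $H_m$ we have $|\mu-\theta_k|\le r_m+\varepsilon_m$. If also $d>2\varepsilon_m$, then throughout the test
$$s_i(\theta_i(t)-\mu)-r_m\le-d+2\varepsilon_m<0.$$
Hence $Y_n\le Z_n$, and success of the test implies $\mathcal E_m$. ∎

### Proof of Theorem 1(a)

Let $m^*$ be the epoch containing $T$. Replace all rewards after slot $T$ by the constants $\theta_i$ and complete that epoch. This leaves $D_T$ unchanged and can only add regret. All sums below run over $m\le m^*$.

Let $d_m$ be the error of the label at the end of epoch $m$, with $d_m=0$ if there is no label and $d_0=0$. By Lemma 2,
$$d_m\le\mathbf 1_{H_m^c}+2\varepsilon_m+d_{m-1}\mathbf 1_{\mathcal E_m}.$$
Take expectations, multiply by $L_m$ and sum. Since $L_{m+1}=qL_m$, the last term contributes at most half of $\sum_mL_m\mathrm Ed_m$. Since $\sum_m1/L_m\le2$, we obtain
$$\sum_mL_m\,\mathrm Ed_m\le4+4\sum_mL_m\,\mathrm E\varepsilon_m.\tag{8}$$

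Steps 0–2 cost at most $\sqrt{CL_m}$. If a label is stored, Step 3 costs at most $L_md_m$ by Eq. (7). Otherwise Lemma 1 applies. Together with Eq. (8), this gives
$$\mathcal R(T)\le119\sum_m\sqrt{CL_m\ln(e+\kappa)}+4+8\sum_mL_m\,\mathrm E\varepsilon_m.$$

The lengths are geometric and $L_{m^*}\le qT$, so $\sum_m\sqrt{L_m}\le4\sqrt{qT}$. Put $\bar\delta_t=\max_{t\le s\le T}\delta_s$. For $m\ge2$, every slot $t$ of epoch $m-1$ has $\bar\delta_t\ge\varepsilon_m$. Also $L_1\varepsilon_1\le q\bar\delta_1$. Hence $\sum_mL_m\mathrm E\varepsilon_m\le2qD_T$. Since $\ln(e+\kappa)\le2\ln(1+\kappa)$, part (a) follows. ∎

### Proof of Theorem 1(b)

Put $\xi=\eta\Delta/100$, $t_0=\sup\{t:\delta_t>\xi\}$ and $\tau=\mathrm Et_0$. We may assume $\tau<\infty$.

The *correct* label is $(K,\{1,\dots,K-1\})$. Every other label has error at least $\Delta$. This follows from Eq. (7) if $k\ne K$, and from the definition of the error if $k=K$.

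Call epoch $m$ *regular* if $r_m\le\xi$, $\varepsilon_m\le\xi$ and $H_m$ holds. Call it *clean* if it is regular and starts with the correct label.

*Irregular epochs.* If $\ell_m=0$, then $L_m<9C$. Otherwise $\ell_m\ge\frac16\sqrt{L_m/C}$ and $\ln(8qCL_m^2)\le c(CL_m)^{1/6}$, so $r_m^2\le cC^{2/3}L_m^{-1/3}$. Thus the epochs with $r_m>\xi$ have total length at most $cC^2/\Delta^6$. The epochs with $\varepsilon_m>\xi$ have total length at most $qt_0$. Therefore
$$\Lambda:=\sum_{m\ge1}L_m\Pr\{m\text{ is not regular}\}\le cC^2/\Delta^6+q\tau+2.$$

*Recovery of the correct label.* In a regular epoch, every survey average is within $2\xi$ of its reference mean. Since $\Delta-4\xi>2r_m$, a survey stores the correct label.

In a clean epoch, $|\mu-\theta_K|\le2\xi$. Each summand in the test of arm $i$ then has conditional mean at least $\Delta_i-4\xi$. If the test reaches $\ell_m$ plays, then
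$$Y_{\ell_m}\ge\ell_m(\Delta_i-5\xi)\ge\ell_mr_m\ge u(\ell_m).$$
So every test succeeds and the label is retained.

By these two facts and Lemma 2, a regular epoch ends with the correct label unless it starts with a wrong label and $\mathcal E_m$ occurs. Let $p_m$ be the probability that epoch $m$ ends with a wrong label or none, and let $p_0=1$. Then
$$p_m\le\Pr\{m\text{ is not regular}\}+\frac{p_{m-1}}{2q}.$$
Multiplying by $L_m$ and summing over any finite initial range gives $\sum_{m\ge1}L_mp_m\le2\Lambda+1$. Consequently,
$$\sum_{m\ge1}L_m\Pr\{m\text{ is not clean}\}\le\Lambda+\sum_{m\ge1}L_mp_{m-1}\le c\left(\tau+\frac{C^2}{\Delta^6}\right).\tag{9}$$

*Length of a test.* Fix $i\ne K$. In a clean epoch, arm $i$ is played only in its own test. Call a test of $i$ *proper* if, when it starts, the label is correct, $r_m\le\xi$ and $|\mu-\theta_K|\le2\xi$. Let $J$ count its plays before its first slot with $\delta_t>\xi$, or all its plays if there is no such slot.

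Since $\delta_t$ is $\mathcal F_{t-1}$-measurable, $J$ is a bounded stopping time. In a clean epoch the test is proper and $J$ is its full length. It remains to bound the expected sum of $J$ over proper tests.

Condition on the history at the start of a proper test. Each counted summand of $Y_n$ has conditional mean at least
$$g=\Delta_i-4\xi\ge\Delta/2.$$
For $n\ge c\Delta^{-3}$ we have $u(n)\le ng/2$. For such $n$, the event $J>n$ forces $Y_n<u(n)$, so $s_i$ times the noise sum is below $-ng/2$. By Eq. (3), this has probability at most $e^{-ng^2/2}$. Hence every proper test satisfies
$$\mathrm EJ\le c\Delta^{-3}.\tag{10}$$

Call a test *tuned* if $|\tilde\theta_i-\theta_i|\le3\xi$, which is also determined at its start. In a proper tuned test, $|\lambda/4-g|\le9\xi$. Each counted increment of the score $\lambda Y_n-n\lambda^2/8$ therefore has conditional mean at least
$$\lambda g-\frac{\lambda^2}8=2g^2-2\left(\frac\lambda4-g\right)^2\ge2(\Delta_i-4\xi)^2-162\xi^2\ge2\Delta_i^2\left(1-\frac\eta{10}\right).$$
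Each increment is at most $\lambda-\lambda^2/8\le2$, so the score at time $J$ is at most $h+2$. Optional stopping gives
$$\mathrm EJ\le\frac{h+2}{2\Delta_i^2(1-\eta/10)}\le\frac{(1+\eta)\ln q}{2\Delta_i^2}.\tag{11}$$
Here we used $h+2\le\ln q+3.4\le(1+0.68\eta)\ln q$.

*Tests that are not tuned.* Let $B$ be the number of epochs with $\varepsilon_m>\xi$. Then $B\le ct_0^{1/3}$, since the epochs grow geometrically. Each epoch contains at most one test of $i$. After $v\ge1$ such tests, proper or not,
$$|\tilde\theta_i-\theta_i|\le\xi+\frac Bv+\frac{|Z_v|}v,$$
where $Z_v$ sums the noises of their first plays. The next test is therefore tuned unless $v<B/\xi$ or $|Z_v|>v\xi$.

By Eq. (3), the expected number of tests that are not tuned is at most $1+\mathrm EB/\xi+\xi^{-2}$. By Eq. (10), the proper tests among them contribute at most
$$c\left(\Delta^{-5}+\Delta^{-4}\,\mathrm E\,t_0^{1/3}\right)\le c\left(\tau+\Delta^{-6}\right).\tag{12}$$
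The last step uses Young's inequality in the form $t_0^{1/3}\Delta^{-4}\le t_0+\Delta^{-6}$.

At most $1+\ln T/\ln q$ epochs begin by slot $T$. Apply Eq. (11) to the proper tuned tests in these epochs, and add Eqs. (9) and (12). This proves part (b). ∎

### Proof of Theorem 2

It suffices to prove lower bounds of order $\min\{T,D\}$ and $\min\{T,\sqrt{CT\ln(1+\kappa)}\}$ separately.

*The drift term.* Let all rewards equal $1/2$ through slot $T$. Some arm $j$ then has $\mathrm E[n_j(T)]\le T/2$. Put $x=\min\{1/2,D/T\}$. Assign reference mean $1/2$ to arm $j$, mean $1/2+x$ to $K-1$ other arms, and mean $1/2-x$ to the rest. Then $D_T=xT\le D$ and $\mathcal R(T)\ge xT/2$.

*The stationary term.* As in [8], we compare $K-1$ good arms with $K$ good arms and use the fact that few arms can be sampled heavily. We make the comparison through the standard second-moment bound for a mixture.

Replacing each reward $X$ by $1-X$ exchanges $K$ and $K'$ and preserves the gaps. We may thus assume $\kappa=K\le K'$. Then $K'\ge2$ and $K'\ge C/2$. Set
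$$n=\left\lceil\frac{8T}{K'}\right\rceil,\qquad x^2=\min\left\{\frac14,\ \frac{\ln(1+K/16)}{4n}\right\}.$$
A *good* arm is Bernoulli$(1/2)$ and a *bad* arm is Bernoulli$(1/2-x)$. Represent each arm by a tape of independent rewards, of which each play reads the next entry.

Draw a uniformly random set $S$ of $K-1$ arms and a uniformly random arm $j\notin S$. Put $S'=S\cup\{j\}$. Consider three laws:

- Under $P_0$, exactly the arms in $S$ are good.
- Under $P_1$, exactly the arms in $S'$ are good.
- Under $Q$, the tapes are as under $P_1$, except that the first $n$ entries of tape $j$ are bad.

Let $V$ be the fraction of the $T$ slots spent outside $S'$. Let $\alpha_0$ be the expected fraction spent in $S$ under $P_0$, and let $\alpha_1=\mathrm E_{P_1}V$. The rank-$K$ arm is bad under $P_0$ and good under $P_1$. The average regrets under these two laws are therefore $xT\alpha_0$ and $xT\alpha_1$.

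Under $P_0$, given $S$, the arm $j$ is uniform on $K'$ arms and independent of the run. Hence
$$\mathrm E_{P_0}V=(1-\alpha_0)\left(1-\frac1{K'}\right)\ge\frac{1-\alpha_0}2,\qquad P_0\{n_j(T)>n\}\le\frac T{nK'}\le\frac18.$$
Couple $P_0$ and $Q$ so that they differ only in the entries of tape $j$ after the $n$-th. The two runs agree unless $n_j(T)>n$ under $P_0$. Thus
$$\mathrm E_QV\ge\frac{1-\alpha_0}2-\frac18.\tag{13}$$

The variable $V$ is a function of $S'$, the tapes and the random seed of the policy. Given $S'$, the arm $j$ is uniform in $S'$. On these variables, the density of $Q$ with respect to $P_1$ is therefore
$$f=\frac1K\sum_{i\in S'}f_i,$$
where $f_i$ is the bad-to-good likelihood ratio of the first $n$ entries of tape $i$. Under $P_1$, given $S'$, the $f_i$ are independent, with mean 1 and second moment $(1+4x^2)^n\le1+K/16$. So $\mathrm E_{P_1}(f-1)^2\le1/16$. Since $0\le V\le1$,
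$$|\mathrm E_QV-\mathrm E_{P_1}V|\le\tfrac12\,\mathrm E_{P_1}|f-1|\le\tfrac18.\tag{14}$$

Eqs. (13) and (14) give $\alpha_1+\alpha_0/2\ge1/4$, so $\max\{\alpha_0,\alpha_1\}\ge1/6$. Both $P_0$ and $P_1$ are mixtures of stationary Bernoulli instances. One of these instances therefore has $\mathcal R(T)\ge xT/6$.

Finally, $\ln(1+K/16)\ge\ln(1+K)/16$. If $n=1$, then $x$ is at least a positive absolute constant. Otherwise $n\le16T/K'\le32T/C$. In both cases $xT$ is at least a positive absolute constant times $\min\{T,\sqrt{CT\ln(1+K)}\}$. ∎
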